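\documentclass[10pt,oneside,a4paper,reqno]{amsart}
\usepackage{amssymb,mathtools,geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=cyan]{hyperref}

\def\R{\mathbb R}
\def\a{\alpha}
\def\b{\beta}
\def\g{\gamma}
\def\d{\delta}
\def\e{\varepsilon}
\def\s{\sigma}
\def\r{\rho}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MI}{\mathcal I}
\newcommand{\Ca}{\mathsf C}
\newcommand{\Wa}{\mathcal W_2}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title[The equivalence class of spherical Boltzmann machines]{The equivalence class of spherical Boltzmann machines with Gaussian weights}
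\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Boltzmann machines with Gaussian random weights, finitely many layers and interactions of bounded order. Each layer carries an arbitrary prior on the sphere, independent of the weights. At every temperature we determine which priors have the same limiting free energy as the uniform one. The necessary and sufficient condition is an inequality for the Legendre transform of the information which the prior carries through a Gaussian channel. It involves the Edwards--Anderson parameter of the spherical model, which is explicit for pairwise interactions and is defined along subsequences in general. When this parameter is positive, no prior with bounded units is equivalent to the sphere, while every capacity-achieving code of large enough finite rate is.
\end{abstract}

\pagestyle{plain}
\maketitle

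\section{Introduction}

A Boltzmann machine \cite{AHS} is specified by an energy function and by a prior distribution for its units. Spherical priors have a special place in the theory, because they lead to models which can be solved, and one hopes to learn from them about machines with other units, discrete ones above all.

Genovese and Tantari \cite{GT,GT2} showed that spherical and regularised Gaussian priors are equivalent: their free energies agree up to a Legendre transformation in the radius. All these priors are rotation invariant. Here we ask what happens when the radius is fixed and the angular part of the prior is arbitrary. Which priors does the spherical solution describe exactly?

We answer this question for fully visible, restricted and deep machines, for their higher order versions and for the Hopfield model. The machine probes the prior only through its performance as a code for the Gaussian channel, at signal-to-noise ratios fixed by the temperature.

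\subsection{Set up}

There are $D$ layers, of sizes $N_1,\dots,N_D$, with $N=\sum_aN_a$ and $N_a/N\to\a_a>0$. For $x,x'\in\R^N=\prod_a\R^{N_a}$ we put
$$
R(x,x'):=\Big(\frac{x_a\cdot x'_a}{N_a}\Big)_{a\le D}\,,\qquad S:=\{x\,:\,R(x,x)=\one\}\,.
$$
The uniform probability on $S$ is $\s=\otimes_a\s_a$. Vectors in $\R^D$ are manipulated coordinatewise and multiply configurations layer by layer. The standard Gaussian measure in any dimension is $\g$, and $K$ denotes constants independent of $N$ and of the priors.

Let $\xi(r)=\sum_kc_kr^k$ be a non-zero polynomial in $D$ variables with $c_k\ge0$ and $\xi(0)=0$. It includes the temperature. We set
$$
H(x):=G\cdot\Phi(x)\,,\qquad \Phi(x):=\Big(\sqrt{Nc_k}\,\bigotimes_a\big(x_a/\sqrt{N_a}\big)^{\otimes k_a}\Big)_k\,,\qquad G\sim\g\,,
$$
so that $E[H(x)H(x')]=\Phi(x)\cdot\Phi(x')=N\xi(R(x,x'))$. For a deterministic probability $\mu$ on $S$ let
$$
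Z_\mu:=\int e^{H(x)}\mu(dx)\,,\qquad A_N(\mu):=\frac1NE\log Z_\mu\,,\qquad \Gamma_N(\mu):=A_N(\s)-A_N(\mu)\,.
$$
Rotation invariance and Jensen's inequality give $\Gamma_N\ge0$. We call a sequence of priors \emph{equivalent to the sphere} if $\Gamma_N(\mu)\to0$. We consider priors $\mu=\otimes_a\mu_a$, with no assumption on the structure of $\mu_a$ inside the layer.

The criterion involves one parameter of the spherical model. Let $x$ be a sample from the spherical Gibbs measure, let $g\sim\g$ be independent, and put $m^\e:=E[x\,|\,G,\sqrt\e x+g]$. The \emph{Edwards--Anderson parameter} is
\be\label{eq:q}
q:=\lim_{\e\downarrow0}\lim_{N\to\infty}E\,R(m^\e,m^\e)\,.
\ee
By this we mean that the upper and lower limits in $N$ lead to the same value. The expectation is monotone in $\e$, so this is always true along a subsequence, and we assume it throughout. For pairwise machines no subsequence is needed (Theorem \ref{th:pair}). We will see that $q_a<1$. We define
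$$
s:=\frac q{1-q}\,,\qquad \xi_q(r):=\xi(r)-\xi(q)-\nabla\xi(q)\cdot(r-q)\,.
$$
Note that $\xi_q$ is a polynomial in $r-q$ with non-negative coefficients.

The criterion also involves one function attached to each prior. For $x_a$ on the sphere and $h\ge0$ let
$$
I_{\mu_a}(x_a;h):=\frac1{N_a}\KL\Big(\mathcal N(\sqrt h\,x_a,\Id)\,\Big\|\int\mathcal N(\sqrt h\,x'_a,\Id)\,\mu_a(dx'_a)\Big)\,.
$$
Its average over $\mu_a$ is the mutual information per unit across the Gaussian channel with signal-to-noise ratio $h$. This average is at most the capacity
$$
\Ca(h):=\tfrac12\log(1+h)\,.
$$
A prior can be a mixture of very different parts, and the free energy does not see subexponential weights. We therefore say that $I_a$ is an \emph{information curve} of $\mu_a$ if there are sets of $\mu_a$-measure $e^{-o(N)}$ on which $I_{\mu_a}(x_a;h)\to I_a(h)$ uniformly in $x_a$, for each $h$. Information curves always exist along subsequences.

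We call $\mu_a$ \emph{homogeneous} if it is invariant under a group of orthogonal maps which is transitive on its support. Examples are the uniform measures on the sphere, on the hypercube, on a binary linear code and on the permutations of a vector. In that case the only possible curve is the limit of the mutual information per unit. The curve of $\s_a$ is $\Ca$.

\subsection{Main result and organisation of the paper}

Given curves $I_1,\dots,I_D$, we introduce the Legendre transforms
$$
L_a(r_a):=\sup_{h\ge0}\Big(I_a(s_a+h)-\Ca(s_a)-\frac h2(1-r_a)\Big)
$$
and the number
\be\label{eq:Delta}
\Delta:=\sup_{q\le r\le\one}\Big(\frac12\xi_q(r)-\sum_a\a_aL_a(r_a)\Big)\,.
\ee

\begin{theorem}\label{th:main}
Let $\mu=\otimes_a\mu_a$ be any sequence of priors on $S$.
\begin{itemize}
\item[i)] If the $\mu_a$ have information curves $I_a$, then $\Delta\ge0$ and $\limsup_N\Gamma_N(\mu)\le\sqrt{8\xi(\one)\Delta}$.
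\item[ii)] If $\Gamma_N(\mu)\to0$, then along a subsequence the $\mu_a$ have information curves with $\Delta=0$.
\item[iii)] If the $\mu_a$ are homogeneous with curves $I_a$, then $\liminf_N\Gamma_N(\mu)\ge\Delta^2/(8\xi(\one))$.
\end{itemize}
Hence $\mu$ is equivalent to the sphere if and only if every subsequence has a further subsequence along which the $\mu_a$ have information curves satisfying
\be\label{eq:criterion}
\sum_a\a_aL_a(r_a)\ge\frac12\xi_q(r)\qquad\mbox{for all }q\le r\le\one\,.
\ee
\end{theorem}

We assume neither convexity of $\xi$ nor replica symmetry.

A machine is \emph{pairwise} if $\xi(r)=\frac12r\cdot Br$, with $B$ symmetric, entrywise non-negative and irreducible. This covers the Sherrington--Kirkpatrick model and deep Boltzmann machines. It also covers the restricted machine (RBM) $H=\b\,x_1\cdot\Xi x_2/\sqrt N$, with $\Xi$ a standard Gaussian $N_1\times N_2$ matrix, for which $\xi(r)\to\b^2\a_1\a_2r_1r_2$. The Hopfield model (HM) has partition function $\int\exp(\b|\Xi^Tx_1|^2/2N)\mu_1(dx_1)$, and equivalence to the sphere is defined for it in the same way.

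\begin{theorem}\label{th:pair}
For a pairwise machine let $\lambda$ be the spectral radius of $(B_{ab}/\a_a)$. The limit (\ref{eq:q}) exists. It is $0$ if $\lambda\le1$. If $\lambda>1$ it is the unique non-zero solution in $[0,1)^D$ of
\be\label{eq:fixed}
\a_aq_a=(1-q_a)^2(Bq)_a\,,\qquad a=1,\dots,D\,,
\ee
and all its entries are positive. For the machines of \cite{GT} the criterion (\ref{eq:criterion}) takes the following forms.
\begin{itemize}
\item[i)] RBM: let $b:=\b^2\a_1\a_2$. Put $c:=0$ if $b\le\sqrt{\a_1\a_2}$, and otherwise let $c>0$ solve $(\sqrt{\a_1}+c)(\sqrt{\a_2}+c)=b$. Then $s_a=c/\sqrt{\a_a}$ and the criterion is
$$
\a_1L_1(r_1)+\a_2L_2(r_2)\ge\frac b2(r_1-q_1)(r_2-q_2)\,,\qquad q\le r\le\one\,.
$$
\item[ii)] HM: let $\b_c:=(\a_1+\sqrt{\a_1\a_2})^{-1}$, $q_1:=(1-\b_c/\b)_+$ and $s_1:=q_1/(1-q_1)$. The criterion is
$$
\a_1L_1(r)\ge\frac{\a_2}2\big(z-\log(1+z)\big)\,,\qquad z:=\frac{\b\a_1(r-q_1)}{1-\b\a_1(1-q_1)}\,,\qquad q_1\le r\le1\,.
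$$
\end{itemize}
\end{theorem}

Next we draw some consequences for discrete priors. A \emph{good code of rate $\r$} is the uniform measure on $e^{\r N_a+o(N)}$ points of the sphere such that, whenever $\Ca(h)>\r$, a random codeword $x_a$ can be recovered from $\sqrt hx_a+g$ with probability tending to one. Good codes exist for all $\r>0$ \cite{Sh}.

\begin{corollary}\label{cor}
\
\begin{itemize}
\item[i)] If $q_a>0$, then (\ref{eq:criterion}) forces $I_a(s_a)=\Ca(s_a)$. In particular, if the units of layer $a$ are bounded uniformly in $N$, the prior is not equivalent to the sphere.
\item[ii)] For a pairwise machine, the uniform prior on $\{-1,1\}^N$ is equivalent to the sphere if and only if $\lambda\le1$.
\item[iii)] There is $\r_*<\infty$ such that all good codes of rates at least $\r_*$, one for each layer, give a prior equivalent to the sphere. For $D=1$ one can take $\r_*=\Ca(s)+\frac12\xi_q(1)$, and no prior supported on $e^{\r N}$ points with $\r<\r_*$ is equivalent to the sphere.
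\item[iv)] There are $K,\kappa>0$ and, for each $M\ge2$, priors whose units take $M$ values in each layer, with $\limsup_N\Gamma_N\le Ke^{-\kappa M}$.
\end{itemize}
\end{corollary}

The proof reads the spherical model backwards. The conditional law of the weights $G$, given a Gibbs sample $x$, is a noisy channel with input $x$. We call it the Gibbs channel. If the input is drawn from $\mu$ instead of $\s$, the output has density $Z_\mu/Z_\s$ with respect to $\g$. So equivalence means that the output can hardly tell $\mu$ from $\s$.

Heuristically, the weights say two things about $x$. They reveal the centre of its pure state, which is as informative as a Gaussian observation of $x$ with signal-to-noise ratio $s$. Inside that state they look like a spiked tensor with covariance $\xi_q$. In Section \ref{sec:channel} we prove that this picture gives the correct mutual information for all input distributions at once. In Section \ref{sec:priors} we compute this information and prove Theorem \ref{th:main}. Theorem \ref{th:pair} and Corollary \ref{cor} are proved in Section \ref{sec:examples}.

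Our method needs Gaussian weights, while \cite{GT} allows sub-Gaussian ones. Also, when $\Delta>0$ we only bound $\Gamma_N$ and do not compute its limit.

\subsection{Related literature}

The spherical RBM was studied in \cite{AC,BL,GT}. The agreement of Ising and spherical models at high temperature is classical \cite{PP}; see \cite{FW} for rigorous results. The free energy of non-convex models has recently been identified for Ising spins \cite{CIM,BM}, spherical spins \cite{CM} and independent vector spins \cite{CHI}, and the Hopfield model is treated in \cite{Hop}. These works give variational formulas for product or spherical priors. We know of no earlier description of the class of all priors sharing the spherical free energy, even for the Sherrington--Kirkpatrick energy.

Several ingredients come from elsewhere. For $q=0$ the Gibbs channel is essentially the spiked model, and the link between the annealed phase and the impossibility of detecting a spike is well known, see e.g.\ \cite{C}. The band covariance $\xi_q$, and the idea of moving a centred measure from one band to another, come from Subag's TAP approach \cite{S1,S2}. Formula (\ref{eq:entropy}) below is the entropy in his representation. What we add is the comparison of channels for arbitrary inputs. The log-concavity of the disorder given a configuration is used in \cite{Ho}. Lemma \ref{lemma:overlap} is a stochastic localisation argument as in \cite{E,EM}. Proposition \ref{prop} adapts the convexity argument of Chen, Mourrat and Xia \cite{CMX} for the Hopf formula. The pointwise information is borrowed from the information spectrum method \cite{HV}.

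\section{The Gibbs channel of spherical models}\label{sec:channel}

A channel is a family of probabilities $P=(P_x)_{x\in S}$. We write $P_\nu:=\int P_x\,\nu(dx)$, and $\MI_\nu(P)$ for the mutual information between $x\sim\nu$ and the output. The \emph{Gibbs channel} is
$$
P_x(dG):=\frac{e^{G\cdot\Phi(x)}}{Z_\s(G)}\,\g(dG)\,.
$$
The group $\prod_aO(N_a)$ acts orthogonally on the weights and transitively on $S$. So the mass of $P_x$ does not depend on $x$, and averaging over $\s$ shows that it is $1$. Likewise $\KL(P_x\|\g)$ does not depend on $x$. Therefore
\be\label{eq:output}
P_\nu=\frac{Z_\nu}{Z_\s}\,\g\,,\qquad \KL(P_\nu\|\g)=\MI_\s(P)-\MI_\nu(P)\,.
\ee

We compare $P$ with an explicit channel. Let $\bar S$ be the convex hull of $S$. For $y\in\R^N$ let $u=u(y)$ be the point of $\bar S$ nearest to $\sqrt{q(1-q)}\,y$, and put
$$
V(x,y):=\Phi(x)-\Phi(u)-D\Phi(u)[x-u]\,.
$$
Let $Q_x$ be the law of the pair
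\be\label{eq:Q}
y=\sqrt s\,x+g\,,\qquad Y=V(x,y)+W\,,
\ee
with $g,W$ independent standard Gaussian vectors.

The product $V(x,y)\cdot V(x',y)/N$ is a fixed polynomial in the overlaps of $x,x',u$, and
\be\label{eq:VV}
V(x,y)\cdot V(x',y)=N\xi_q(R(x,x'))\qquad\mbox{if }R(x,u)=R(x',u)=R(u,u)=q\,.
\ee
Indeed in that case $\Phi(u+\theta(x-u))\cdot\Phi(u+\theta'(x'-u))=N\xi(q+\theta\theta'(R(x,x')-q))$. So Taylor terms of different degrees are orthogonal, and those of degrees $0$ and $1$ account for $\xi-\xi_q$.

The main result of this section is the following.

\begin{theorem}\label{th:channel}
Uniformly over all probabilities $\nu$ on $S$, we have $\MI_\nu(P)=\MI_\nu(Q)+o(N)$. Moreover
\be\label{eq:entropy}
\frac1N\MI_\s(P)\to\sum_a\a_a\Ca(s_a)+\frac12\xi_q(\one)\,.
\ee
\end{theorem}

We will use these known facts, where $\Wa$ is the quadratic Wasserstein distance and $\Ent$ the differential entropy.
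\begin{itemize}
\item[\bf F1)] Let $\pi$ have a log-concave density with respect to $\g$. Then $\pi(f\le\int fd\pi-t)\le e^{-t^2/2\ell^2}$ for $\ell$-Lipschitz $f$ and $t\ge0$, and $\Wa(\pi',\pi)^2\le2\KL(\pi'\|\pi)$ for all $\pi'$ \cite{BGL}. This applies to $P_x$, since $\log Z_\s$ is convex.
\item[\bf F2)] If $W\sim\g$ is independent of $X$ and $0\le\theta\le1$, then $\KL(\law(\theta X+\sqrt{1-\theta^2}W)\|\g)\le\theta^2\KL(\law(X)\|\g)$ \cite{BGL}.
\item[\bf F3)] If $X,X'\in\R^N$ have second moments $O(N)$ and $g\sim\g$ is independent of them, then $|\Ent(X+\d g)-\Ent(X'+\d g)|\le K_\d\sqrt N\,\Wa(X,X')$ \cite{PW}.
\item[\bf F4)] If the covariances of two centred Gaussian fields differ pointwise by at most $c$, their expected log-partition functions with respect to a common measure differ by at most $c$. This follows by Gaussian interpolation.
\item[\bf F5)] $\Phi$ is $K$-Lipschitz on $\bar S$, and $E\sup_{\bar S}|\nabla H|^2\le KN$. The latter is the usual net bound on the norm of a Gaussian tensor.
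\end{itemize}

We begin with a concentration lemma, which we will use twice. Let $x$ have any law on $S$ and let $\omega$ be an observation of $x$. For $h\in[0,\infty)^D$ we observe in addition $y'_a=h_ax_a+\mathsf B_a(h_a)$, where the $\mathsf B_a$ are independent Brownian motions. Let $\langle\cdot\rangle_h$ be the posterior, $m(h)$ its mean and $x'$ an independent sample from it. Put
$$
\ell(h):=\log\Big\langle\exp\sum_a\Big(y'_a\cdot x'_a-\frac{h_aN_a}2\Big)\Big\rangle_0\,,\qquad p_N(h):=E\,R(m(h),m(h))\,.
$$

\begin{lemma}\label{lemma:overlap}
Assume $E|\ell(h)-E\ell(h)|=o(N)$ for all $h$. Fix $h$ such that $p_N(h)\to p$ and $\lim_{\d\downarrow0}\limsup_Np_N(h+\d\one)=p$. Then at $h$ the overlaps $R(m,m)$, $R(x,m)$, $R(x,x')$ converge to $p$ in probability.
\end{lemma}

\begin{proof}
Fix a layer $a$ and increase $h_a$ by $\tau\in[0,\d]$. Let $m_\tau$ and $\Sigma_\tau$ be the posterior mean and covariance of $x_a$. It\^o's formula gives
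$$
d\ell=m_\tau\cdot d\tilde{\mathsf B}+\tfrac12|m_\tau|^2d\tau\,,\qquad dm_\tau=\Sigma_\tau\,d\tilde{\mathsf B}\,,
$$
where $\tilde{\mathsf B}$ is the innovation Brownian motion. Set
$$
\eta:=\frac1{N_a}E|m_\d-m_0|^2=\frac1{N_a}E\int_0^\d\|\Sigma_\tau\|_F^2\,d\tau\le p_{N,a}(h+\d\one)-p_{N,a}(h)\,.
$$
By the first equation, $|m_0|^2/N_a$ differs from $2(\ell(h+\d e_a)-\ell(h))/(\d N_a)$ by at most $2\sqrt\eta+2(\d N_a)^{-1/2}$ in $L^1$. Letting $N\to\infty$ and then $\d\to0$, we get $R_a(m,m)\to p_a$.

Now choose $\tau$ with $E\|\Sigma_\tau\|_F^2\le N/\d$. The matrix $\Sigma_0$ is the conditional mean of $\Sigma_\tau$ plus the conditional covariance of $m_\tau$. Hence $E\|\Sigma_0\|_F\le\sqrt{N/\d}+\eta N$, and so $E\|\Sigma_0\|_F=o(N)$. Given the observations at $h$, both $x_a\cdot x'_a$ and $x_a\cdot m_0$ have mean $|m_0|^2$ and variance at most $3N\|\Sigma_0\|_F$. This concludes the proof.
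\end{proof}

In the rest of the section, unless stated otherwise, $x\sim\s$ and $G\sim P_x$. Then $G\sim\g$, and $x$ is a Gibbs sample given $G$. All our constructions commute with rotations, so invariant quantities have the same conditional law for every $x$. The Gibbs variational principle gives
\be\label{eq:variational}
NA_N(\s)\ge E[G'\cdot\Phi(x)]-\MI(x;G')
\ee
for every coupling of $x\sim\s$ with $G'\sim\g$, with equality for $G'=G$.

It is enough to prove Theorem \ref{th:channel} along subsequences on which $E\,R(m^\e,m^\e)$ converges for all $\e>0$. Take $\omega=G$ in Lemma \ref{lemma:overlap}. Given $x$, the variable $\ell(h)$ is an $O(\sqrt N)$-Lipschitz function of $G$ and of the noise, and its mean does not depend on $x$. So it concentrates by {\bf F1)}, and the lemma applies at $h=\e\one$ for all but countably many $\e$. We can therefore choose $\e=\e_N\to0$ so that, with $m:=m^\e$,
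\be\label{eq:pure}
R(m,m)\,,\ R(x,m)\,,\ R(x,x')\ \to q\qquad\mbox{in probability.}
\ee
We write $\langle\cdot\rangle$ for the posterior given $G$ and $y^\e:=\sqrt\e x+g$. Expanding the square, (\ref{eq:pure}) gives
\be\label{eq:centred}
E|\langle\Phi\rangle-\Phi(m)|^2=o(N)\,.
\ee

Also $\MI(x;m)\le\MI(x;G)+\e N/2\le KN$, by the equality in (\ref{eq:variational}). A ball of radius $\eta\sqrt{N_a}$ has $\s_a$-measure at most $(K\eta)^{N_a-1}$. So $|x_a-m_a|=o(\sqrt N)$ would force $\MI(x;m)/N\to\infty$. This shows $q_a<1$.

\begin{lemma}\label{lemma:onsager}
We have $E[H(x)-H(m)]=N\xi_q(\one)+o(N)$. The same holds separately for the part of $H$ associated with each monomial of $\xi$.
\end{lemma}

\begin{proof}
Let $X:=\langle\Phi\rangle-\Phi(m)$, so that the left-hand side is $E[G\cdot X]$. Given $y^\e$, the density of $G$ with respect to $\g$ is proportional to $Z_\s^{-1}\int e^{H(x)+\sqrt\e y^\e\cdot x}\s(dx)$. Its logarithmic gradient has norm at most $2\sqrt{N\xi(\one)}$. Integration by parts and (\ref{eq:centred}) give $E[G\cdot X]=E\dv_GX+o(N)$. Since $\partial m/\partial G_j=\langle(x-m)\Phi_j(x)\rangle$,
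\begin{align*}
\dv_G\langle\Phi\rangle&=N\xi(\one)-N\langle\xi(R(x,x'))\rangle\,,\\
\dv_G\Phi(m)&=\langle\Phi(x)\cdot D\Phi(m)[x-m]\rangle=N\big\langle\nabla\xi(R(x,m))\cdot(\one-R(x,m))\big\rangle\,.
\end{align*}
We conclude by (\ref{eq:pure}). For one monomial we keep only the corresponding coordinates of $X$.
\end{proof}

Now we extract from $(G,y^\e)$ a pair which imitates (\ref{eq:Q}). If $q_a>0$ put $z_a:=m_a/\sqrt{q_a(1-q_a)}$. If $q_a=0$ let $z_a$ be an independent standard Gaussian vector. Set
$$
y:=z+\d g'\,,
$$
where $g'\sim\g$ is independent and $\d=\d_N\to0$ slowly enough.

The law of $G$ given $y$ has a positive density. Let $T_y$ be the Brenier map from this law to $\g$ \cite{V}. It is almost everywhere invertible, and by uniqueness the family $(T_y)$ commutes with rotations. Put $G_0:=T_y(G)$, so that $G_0\sim\g$ is independent of $y$. Let $\tilde P_x$ be the law of $(y,G_0)$ given $x$.

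\begin{lemma}\label{lemma:close}
We have $\KL(\tilde P_x\|Q_x)=o(N)$, and this quantity does not depend on $x$. Moreover (\ref{eq:entropy}) holds.
\end{lemma}

\begin{proof}
\emph{The law of $y$.} By (\ref{eq:pure}), $R(z,x)\to\sqrt s$ and $R(z,z)\to\one+s$. Given $x$, the components of the $z_a$ orthogonal to the $x_a$ have independent uniform directions. Coupling these directions with those of a Gaussian vector gives $\Wa(\law(z|x),\mathcal N(\sqrt sx,\Id))=o(\sqrt N)$. In the same way $\Wa(z,\sqrt{1+s}\,g)=o(\sqrt N)$. Thus {\bf F3)} determines $\Ent(y|x)$ and $\Ent(y)$ up to $o(N)$. Since also $E|y-\sqrt sx|^2=N+o(N)$, we obtain
\be\label{eq:y}
\KL\big(\law(y|x)\,\|\,\mathcal N(\sqrt sx,\Id)\big)=o(N)\,,\qquad\MI(x;y)=\sum_aN_a\Ca(s_a)+o(N)\,.
\ee

\emph{The transport does not change the energy.} We have $E|u-m|^2\le\d^2N+o(N)$, where the last term does not depend on $\d$. So (\ref{eq:centred}) and {\bf F5)} give $E|\langle\Phi\rangle-\Phi(u)|^2\le K\d^2N+o(N)$. By {\bf F1)},
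$$
E|G-G_0|^2\le2\MI(y;G)\le2\MI(y;z)\le N\log(1+K\d^{-2})\,.
$$
For $\d\to0$ slowly enough it follows that
\be\label{eq:transport}
\|G-G_0\|_{L^2}\,\|\langle\Phi\rangle-\Phi(u)\|_{L^2}=o(N)\,.
\ee
Define
$$
\mathcal E:=E[G_0\cdot(\Phi(x)-\Phi(u))]\,,\qquad \mathcal J:=\MI(x;G_0|y)=E\,\KL(\law(G_0|x,y)\|\g)\,.
$$
Given $(G,y^\e)$, the configuration $x$ is independent of all the auxiliary noises. So in $\mathcal E$ we can replace $\Phi(x)$ by $\langle\Phi\rangle$. Then (\ref{eq:transport}), {\bf F5)} and Lemma \ref{lemma:onsager} give
\be\label{eq:energy}
\mathcal E=E[H(x)-H(u)]+o(N)=N\xi_q(\one)+o(N)\,.
\ee

\emph{The Gibbs measure wastes no information.} We have $\MI(x;y|G)\le\MI(x;y^\e|G)\le\e N/2$, and $(y,G_0)$ determines $(y,G)$. Hence
\be\label{eq:chain}
\MI(x;G)=\MI(x;y)+\mathcal J+o(N)\,.
\ee
The equality in (\ref{eq:variational}) now reads
\be\label{eq:optimal}
NA_N(\s)=E\,H(u)-\MI(x;y)+\mathcal E-\mathcal J+o(N)\,.
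\ee

We build a competitor. Fix $\theta\in(0,1)$, take an independent $W\sim\g$, and put
$$
G_\theta:=\theta G_0+\sqrt{1-\theta^2}\,W\,,\qquad G':=T_y^{-1}(G_\theta)\,.
$$
The triples $(y,G_\theta,G')$ and $(y,G_0,G)$ have the same law. So $G'\sim\g$, $E[G'\cdot\Phi(u)]=E\,H(u)$, and $\|G'-G_\theta\|_{L^2}=\|G-G_0\|_{L^2}$. By (\ref{eq:transport}),
$$
E[G'\cdot(\Phi(x)-\Phi(u))]=E[G_\theta\cdot(\langle\Phi\rangle-\Phi(u))]+o(N)=\theta\mathcal E+o(N)\,.
$$
By data processing and {\bf F2)},
$$
\MI(x;G')\le\MI(x;y)+\MI(x;G_\theta|y)\le\MI(x;y)+\theta^2\mathcal J\,.
$$
We insert $G'$ in (\ref{eq:variational}) and compare with (\ref{eq:optimal}). This gives $\theta\mathcal E-\theta^2\mathcal J\le\mathcal E-\mathcal J+o(N)$, that is $\mathcal J\le\mathcal E/(1+\theta)+o(N)$. Letting $\theta\uparrow1$,
\be\label{eq:J}
\mathcal J\le\frac N2\xi_q(\one)+o(N)\,.
\ee

\emph{Conclusion.} Write $V=V(x,y)$. Then $E[G_0\cdot V]=\mathcal E-E[D\Phi(u)^TG_0\cdot(m-u)]$. The last term is $o(N)$, because the independence of $G_0$ and $u$ gives $E|D\Phi(u)^TG_0|^2\le KN$. By (\ref{eq:VV}), $E|V|^2=N\xi_q(\one)+o(N)$. Therefore, by (\ref{eq:energy}),
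$$
0\le E\,\KL\big(\law(G_0|x,y)\,\|\,\mathcal N(V,\Id)\big)=\mathcal J-E[G_0\cdot V]+\frac12E|V|^2=\mathcal J-\frac N2\xi_q(\one)+o(N)\,.
$$
By (\ref{eq:J}) this is $o(N)$. Together with (\ref{eq:y}) and the chain rule, it proves the first claim. It also shows that (\ref{eq:J}) is an equality, and then (\ref{eq:entropy}) follows from (\ref{eq:y}) and (\ref{eq:chain}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:channel}]
Now let $x\sim\nu$, keeping the channels fixed. The output of $\tilde P$ is computed from $G$, $y^\e$ and independent noise, and it determines $G$. Hence
$$
0\le\MI_\nu(\tilde P)-\MI_\nu(P)\le\e N/2\,.
$$
Let $i(x;y,Y):=\log(dQ_x/dQ_\nu)$. Then
$$
\MI_\nu(\tilde P)=\iint i\,d\tilde P_x\,\nu(dx)+\int\KL(\tilde P_x\|Q_x)\nu(dx)-\KL(\tilde P_\nu\|Q_\nu)\,.
$$
The last two terms are $o(N)$ by Lemma \ref{lemma:close} and the convexity of relative entropy. It remains to replace $\tilde P_x$ by $Q_x$ in the first term.

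The function $i$ is $K\sqrt N$-Lipschitz in $Y$. By {\bf F1)}, applied conditionally on $(x,y)$, we can replace $G_0$ by $V+W$ at a cost $o(N)$. With $V':=V(x',y)$, the average of $i$ over $W$ is
$$
\phi_x(y):=-E_W\log\int\exp\Big(\sqrt sy\cdot(x'-x)+W\cdot(V'-V)-\frac12|V'-V|^2\Big)\nu(dx')\,.
$$
The mean and the covariance of the exponent are $K\sqrt N$-Lipschitz in $y$. By {\bf F4)} so is $\phi_x$. Hence, by (\ref{eq:y}) and {\bf F1)}, we can replace $y$ by $\sqrt sx+g$ at a cost $o(N)$. The result is $\MI_\nu(Q)$, and none of the error bounds depends on $\nu$.
\end{proof}

\section{Equivalence of priors}\label{sec:priors}

We first make two elementary remarks on conditioning a prior.

\emph{Selection.} Let $f_N(x;\cdot)$, $x\in E_N$, be equi-Lipschitz functions on $[0,\infty)^k$, uniformly bounded at the origin. They lie in a compact set for locally uniform convergence, which we cover by $N$ balls of vanishing radius. So along a subsequence there are sets $E'_N\subset E_N$, with $\mu(E'_N)\ge\mu(E_N)/N$, on which $f_N(x;\cdot)$ converges to a single function, uniformly in $x$. This applies to $I_{\mu_a}(x_a;\cdot)$. Indeed it vanishes at $0$, and its derivative is the mean square error of the posterior mean given $x_a$, divided by $2N_a$.

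\emph{Inheritance.} Let $\nu=\mu(\cdot|E_N)$ with $\mu(E_N)=e^{-o(N)}$. For any channel $Q$, the variable $\log(dQ_\nu/dQ_\mu)$ is at most $-\log\mu(E_N)$ and has non-negative mean under $Q_\nu$. Hence
\be\label{eq:inherit}
\int\Big|\log\frac{dQ_\nu}{dQ_\mu}\Big|\,dQ_\nu=o(N)\,.
\ee
In particular an information curve is the limit of the mutual information per unit of a conditioned prior. By the I-MMSE relation \cite{GSV}, it is concave and non-decreasing, and $\Ca-I_a$ is non-negative and non-decreasing. The curve of $\s_a$ is $\Ca$ by {\bf F3)}, because $\Wa(\s_a,\g)=O(1)$.

\begin{proposition}\label{prop}
Let $\mu=\otimes_a\mu_a$ and $\mu(E_N)=e^{-o(N)}$. Suppose that $I_{\mu_a}(x_a;h)\to I_a(h)$ uniformly on $E_N$, for all $a$ and $h$. Then along a subsequence there are sets $E'_N\subset E_N$ with $\mu(E'_N)=e^{-o(N)}$ such that $\nu:=\mu(\cdot|E'_N)$ satisfies
$$
\frac1N\KL(P_\nu\|\g)\to\Delta\,.
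$$
\end{proposition}

\begin{proof}
For $t\ge0$ and $h\in[0,\infty)^D$ let $Q^{t,h}$ be the channel with outputs
$$
y=\sqrt sx+g\,,\qquad\sqrt t\,V(x,y)+W\,,\qquad\sqrt hx+g'\,.
$$
The functions $N^{-1}\KL(Q^{t,h}_x\|Q^{t,h}_\mu)$ are equi-Lipschitz in $(t,h)$, for the same reason as above. We select $E'_N$ so that they converge on it to a function $\iota(t,h)$. At $t=0$ the channel amounts to a Gaussian channel with signal-to-noise ratio $s+h$, and $\mu$ is a product over the layers. Hence
\be\label{eq:initial}
\iota(0,h)=\sum_a\a_aI_a(s_a+h_a)\,.
\ee

Given $x$, the variable $\log(dQ^{t,h}_x/dQ^{t,h}_\mu)$ is $O(\sqrt N)$-Lipschitz in $(W,g')$. Its average over $(W,g')$ is $O(\sqrt N)$-Lipschitz in $g$ by {\bf F4)}. So its conditional variance is $O(N)$. Together with (\ref{eq:inherit}), this shows that for $x\sim\nu$
\be\label{eq:density}
\frac1N\log\frac{dQ^{t,h}_x}{dQ^{t,h}_\nu}\to\iota(t,h)\qquad\mbox{in }L^1\,.
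\ee
In particular $\iota_N(t,h):=\MI_\nu(Q^{t,h})/N\to\iota(t,h)$.

\emph{An equation for $\iota$.} Conditionally on $y$, we observe the vector $(V,x)$ through Gaussian channels. The mutual information is jointly concave in their signal-to-noise ratios \cite{PaP}: its Hessian is $-\frac12$ times the expected block sums of the entrywise square of the posterior covariance. So $\iota_N$ and $\iota$ are concave.

Let $x'$ be a posterior sample. We have $R(x,u),R(u,u)\to q$ in probability, and $(x',y)$ has the same law as $(x,y)$. Hence the I-MMSE relation and (\ref{eq:VV}) give
$$
\partial_{h_a}\iota_N=\frac{N_a}{2N}\big(1-E\,R_a(x,x')\big)\,,\qquad\partial_t\iota_N=\frac12\big(\xi_q(\one)-E\,\xi_q(R(x,x'))\big)+o(1)\,.
$$

Let $(t,h)$ be an interior point where $\iota$ is differentiable. By concavity, $\nabla\iota_N$ converges to $\nabla\iota(t,h)$ along every sequence of points tending to $(t,h)$. We apply Lemma \ref{lemma:overlap}, with $\omega$ the first two outputs. There $\ell(h)$ equals $\sum_a(y'_a\cdot x_a-h_aN_a/2)$ minus the increment from $(t,0)$ to $(t,h)$ of the logarithm in (\ref{eq:density}), so it concentrates. We conclude that $R(x,x')$ converges in probability to some $r$, and
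\be\label{eq:HJ}
\partial_{h_a}\iota=\frac{\a_a}2(1-r_a)\,,\qquad\partial_t\iota=\frac12\big(\xi_q(\one)-\xi_q(r)\big)\,.
\ee
Moreover $q\le r\le\one$, because the estimator $u$ already has mean square error $1-q+o(1)$ per unit. By concavity, for all $(t',h')$,
\be\label{eq:tangent}
\iota(t',h')\le\iota(t,h)+\frac{t'-t}2\big(\xi_q(\one)-\xi_q(r)\big)+\sum_a\frac{\a_a}2(1-r_a)(h'_a-h_a)\,.
\ee

\emph{The value of $\iota(1,0)$.} We claim that it is the infimum over $q\le r\le\one$ of
$$
U(r):=\frac12\big(\xi_q(\one)-\xi_q(r)\big)+\sum_a\a_a\big(L_a(r_a)+\Ca(s_a)\big)\,.
$$
Put $t'=0$ in (\ref{eq:tangent}), use (\ref{eq:initial}) and optimise over $h'$. This gives $\iota(t,h)\ge U(r)-K|1-t|$. Letting $(t,h)\to(1,0)$ through points of differentiability, we get $\iota(1,0)\ge\inf U$.

For the converse, take $h^*$ with positive entries such that each $I_a$ is differentiable at $s_a+h^*_a$. Let $(t,h)\to(0,h^*)$ through points of differentiability along which $r$ converges. Then (\ref{eq:tangent}) holds at $(0,h^*)$ with the limiting $r$. The case $t'=0$ forces
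$$
r_a=1-2I'_a(s_a+h^*_a)\,,
$$
and then the case $(t',h')=(1,0)$ reads $\iota(1,0)\le U(r)$.

Let $F_a\subset[q_a,1]$ be the closure of the set of the values $r_a$ so obtained. It contains $1$, since $I_a\le\Ca$ forces $I'_a\to0$ at infinity. The function $L_a$ is convex, non-decreasing, lower semicontinuous and finite below $1$. So it is continuous with values in $\R\cup\{\infty\}$, and $\iota(1,0)\le U$ on $\prod_aF_a$.

Finally, $L_a$ is constant to the left of $\min F_a$, and it is affine on each gap of $F_a$, since gaps correspond to corners of $I_a$. On the other hand $\xi_q$ is non-decreasing and convex in each variable for $r\ge q$. So we can move the coordinates of any $r$ into the sets $F_a$, one at a time, without increasing $U$. This proves the claim.

By (\ref{eq:output}) and Theorem \ref{th:channel},
$$
\frac1N\KL(P_\nu\|\g)\to\sum_a\a_a\Ca(s_a)+\frac12\xi_q(\one)-\inf U=\Delta\,.
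$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For any prior $\nu$ the function $f_\nu:=\log(Z_\nu/Z_\s)$ is $2\sqrt{N\xi(\one)}$-Lipschitz in $G$. By (\ref{eq:output}),
$$
\int f_\nu\,d\g=-N\Gamma_N(\nu)\,,\qquad\int f_\nu\,dP_\nu=\KL(P_\nu\|\g)\ge0\,.
$$

We start with $i)$. Along any subsequence we apply Proposition \ref{prop} to the product of the sets defining the curves. This shows $\Delta\ge0$. By {\bf F1)},
$$
N\Gamma_N(\nu)\le\int f_\nu\,dP_\nu-\int f_\nu\,d\g\le\sqrt{8N\xi(\one)\KL(P_\nu\|\g)}\,.
$$
Since $Z_\mu\ge e^{-o(N)}Z_\nu$, we have $\Gamma_N(\mu)\le\Gamma_N(\nu)+o(1)$, and $i)$ follows.

For the other two parts write $\Gamma_N=\Gamma_N(\mu)$ and $d(x):=N^{-1}\int f_\mu\,dP_x$. The event $\{|f_\mu+N\Gamma_N|\le N^{2/3}\}$ has $\g$-measure at least $\frac12$ for large $N$. We bound its $P_\mu$-measure from below using $P_\mu=e^{f_\mu}\g$, and from above using {\bf F1)} for each $P_x$. This gives
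\be\label{eq:two-sided}
\frac12e^{-N\Gamma_N-N^{2/3}}\le\int\exp\Big(-\frac{N\,(d(x)-N^{-1/3})_+^2}{8\xi(\one)}\Big)\mu(dx)\,.
\ee
Moreover any $\nu$ given by Proposition \ref{prop} satisfies $f_\nu\le f_\mu+o(N)$, so that
\be\label{eq:Delta-d}
\Delta\le\int d(x)\,\nu(dx)+o(1)\,.
\ee

Suppose $\Gamma_N\to0$. If $\eta_N\to0$ slowly enough, (\ref{eq:two-sided}) gives $\mu(d\le\eta_N)=e^{-o(N)}$. Along a subsequence we select $E_N\subset\{d\le\eta_N\}$, of measure $e^{-o(N)}$, on which all the functions $I_{\mu_a}(x_a;\cdot)$ converge. The limits are information curves. Proposition \ref{prop} and (\ref{eq:Delta-d}) give $\Delta=0$, which is $ii)$.

If the $\mu_a$ are homogeneous, $d$ is constant on the support of $\mu$. Then (\ref{eq:two-sided}) gives $d_+^2\le8\xi(\one)\Gamma_N+o(1)$, and $iii)$ follows from (\ref{eq:Delta-d}).
\end{proof}

We record the case $\mu=\s$. The Legendre transform of $\Ca$ is
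\be\label{eq:Lsphere}
L^\s_a(r_a)=-\frac12\big(\theta_a+\log(1-\theta_a)\big)\,,\qquad\theta_a:=\frac{r_a-q_a}{1-q_a}\,.
\ee
Since $\Gamma_N(\s)=0$, part $iii)$ gives
\be\label{eq:stability}
\sum_a\a_aL^\s_a(r_a)\ge\frac12\xi_q(r)\,,\qquad q\le r\le\one\,.
\ee

\section{Pairwise machines and discrete priors}\label{sec:examples}

\begin{proof}[Proof of Theorem \ref{th:pair}]
We work along any subsequence as in Section \ref{sec:channel} and identify $q$. Write $v:=\one-q$ and $e_a:=E[m_a\cdot\nabla_aH(m)]/N$.

The vector field $m_a-R_a(x,m)x_a$ is tangent to the sphere of layer $a$, and its divergence there is $-(N_a-1)R_a(x,m)$. We integrate it by parts against the posterior, whose density is proportional to $e^{H(x)+\sqrt\e y^\e\cdot x}$. Using the linearity of $\nabla H$, (\ref{eq:pure}), {\bf F5)} and $\e\to0$, we get
$$
\a_aq_a=e_a-\frac{q_a}NE[x_a\cdot\nabla_aH(x)]+o(1)\,.
$$
Lemma \ref{lemma:onsager}, applied to each monomial, gives $E[x_a\cdot\nabla_aH(x)]/N=e_a+v_a(Bv)_a+o(1)$. Hence $e_a=\a_aq_a/v_a+q_a(Bv)_a+o(1)$. By the symmetry of $B$,
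\be\label{eq:Hm}
\frac1NE\,H(m)=\frac12\sum_ae_a=\frac12\sum_a\Big(\frac{\a_aq_a}{v_a}+v_a(Bq)_a\Big)+o(1)\,.
\ee

On the set $\{w:R(w,w)=q\}$ all overlaps satisfy $R\le q$. So $\xi(q)-\xi(R)\le Bq\cdot(q-R)$, the difference being $\xi(q-R)\ge0$. The Sudakov--Fernique inequality compares $H$ on this set with $\sum_a\sqrt{N(Bq)_a/N_a}\,g_a\cdot w_a$. Together with (\ref{eq:pure}) and {\bf F5)} it gives
$$
\frac1NE\,H(m)\le\sum_a\sqrt{\a_aq_a(Bq)_a}+o(1)\,.
$$
Comparing with (\ref{eq:Hm}), the inequality of arithmetic and geometric means must be an equality for each $a$. This is (\ref{eq:fixed}).

By irreducibility a non-zero solution of (\ref{eq:fixed}) has positive entries. It satisfies $(Bq)_a>\a_aq_a$ for all $a$, so it can exist only if $\lambda>1$. Let $q,q'$ be two such solutions and suppose that $\max_aq_a/q'_a>1$. At a maximising index,
$$
\frac{\a_a}{(1-q_a)^2}=\frac{(Bq)_a}{q_a}\le\frac{(Bq')_a}{q'_a}=\frac{\a_a}{(1-q'_a)^2}\,,
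$$
which is absurd. So there is at most one non-zero solution. If instead $q=0$, the second order of (\ref{eq:stability}) along the Perron vector gives $\lambda\le1$. Thus $q$ is as stated along every subsequence.

For the RBM, the $N$-dependence of the covariance is harmless by {\bf F4)}, and $\lambda=b/\sqrt{\a_1\a_2}$. If $q\ne0$, equation (\ref{eq:fixed}) says that
$$
\a_1s_1^2=\a_2s_2^2=bq_1q_2=:c^2\,,\qquad bv_1v_2=\sqrt{\a_1\a_2}\,.
$$
Since $1/v_a=1+s_a$, this proves $i)$.

We turn to $ii)$, and write $A_N(\mu;b)$ for the free energy of the RBM. By (\ref{eq:Hm}), (\ref{eq:fixed}) and Lemma \ref{lemma:onsager}, $E\,H(x)/N\to b(1-q_1q_2)$. Therefore $\partial_bA_N(\s;b)\to\frac12(1-q_1q_2)$, which is continuous and non-increasing in $b$.

As in \cite{GT}, we write the HM as an RBM with a standard Gaussian hidden layer, and slice that layer into spheres of square radius $wN_2$. The log-partition function of the RBM concentrates, and it is $K\sqrt N\|\Xi\|$-Lipschitz in $\sqrt w$. So the Laplace method gives, uniformly in $\mu_1$,
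$$
A^{HM}_N(\mu_1)=\sup_{w>0}\Big(A_N(\mu_1\otimes\s_2;\b\a_1\a_2w)+\frac{\a_2}2(\log w-w+1)\Big)+o(1)\,.
$$
For each $w$ the bracket is largest when $\mu_1=\s_1$. In that case its limit is strictly concave, with a unique maximiser $w_*$. Hence $\mu_1$ is equivalent to the sphere for the HM if and only if $\mu_1\otimes\s_2$ is equivalent to the sphere for the RBM with $b=\b\a_1\a_2w_*$.

The stationarity condition is $\a_2w_*=\a_2+b-c^2$. If $\b\le\b_c$ it is solved by $c=0$ and $w_*=1/(1-\b\a_1)$. If $\b>\b_c$ it is solved by
$$
\sqrt{\a_1}+c=\b\a_1(\sqrt{\a_1}+\sqrt{\a_2})\,,\qquad\a_2w_*=(\sqrt{\a_1}+\sqrt{\a_2})(\sqrt{\a_2}+c)\,,
$$
and then $v_1=\b_c/\b$. In both cases $bv_2/\a_2=\b\a_1/(1-\b\a_1v_1)$. By (\ref{eq:Lsphere}), the criterion in $i)$ becomes
$$
\a_1L_1(r)\ge\frac{\a_2}2\sup_{0\le\theta<1}\big(z\theta+\theta+\log(1-\theta)\big)=\frac{\a_2}2\big(z-\log(1+z)\big)\,.
$$
\end{proof}

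\begin{proof}[Proof of Corollary \ref{cor}]
$i)$ We have $I_a\le\Ca$, and $\Ca$ is strictly concave with slope $(1-q_a)/2$ at $s_a$. So $L_a(q_a)\le0$, with equality only if $I_a(s_a)=\Ca(s_a)$. Condition (\ref{eq:criterion}) at $r=q$ forces equality in every layer.

If the units lie in $[-K,K]$, then $I_a(s_a)$ is at most the largest mutual information of a scalar input on $[-K,K]$ with second moment at most $1$. This maximum is attained by compactness. For $s_a>0$ it is smaller than $\Ca(s_a)$, because only the Gaussian input attains capacity.

$ii)$ For $\lambda>1$ we use $i)$. For $\lambda\le1$ we have $q=0$. The curve of the hypercube satisfies
$$
2I'(h)=1-E\tanh(h+\sqrt hg)\ge1-h\,,
$$
since $\tanh$ is odd and $1$-Lipschitz. Hence $L_a(r_a)\ge r_a^2/4$. Then (\ref{eq:criterion}) follows from $r\cdot Br\le\lambda\sum_a\a_ar_a^2$.

$iii)$ Consider a good code of rate $\r$ and let $\Ca(h_\r)=\r$. On the code, $I_{\mu_a}(x_a;h)\le\r+o(1)$ for all $h$. By Fano's inequality the average over the code tends to $\r$ for $h>h_\r$, hence also for $h=h_\r$ by equicontinuity. So $I_{\mu_a}(x_a;h_\r)\to\r$ in probability. Along any subsequence we can then select a curve with $I_a\le\r$ and $I_a(h_\r)=\r$. Since $I_a$ and $\Ca-I_a$ are non-decreasing, $I_a=\min(\Ca,\r)$.

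Let $h_\r\ge s_a$ and $r_\r:=h_\r/(1+h_\r)$. Then $L_a=L^\s_a$ on $[q_a,r_\r]$. On $[r_\r,1]$ the function $L_a$ is affine and non-decreasing, with $L_a(1)=\r-\Ca(s_a)$. Choose $\r_*$ so large that $\a_aL^\s_a(r_{\r_*})\ge\frac12\xi_q(\one)$ for all $a$. If all $r_a\le r_{\r_*}$, then (\ref{eq:criterion}) is (\ref{eq:stability}). Otherwise one term alone is at least $\frac12\xi_q(\one)$ and the others are non-negative.

For $D=1$ the function $\xi_q$ is convex on $[q,1]$. In view of (\ref{eq:stability}) it is then enough to check (\ref{eq:criterion}) at $r=1$, where it reads $\r\ge\Ca(s)+\frac12\xi_q(1)$. Conversely, any curve of a prior supported on $e^{\r N}$ points has $L(1)\le\r-\Ca(s)$.

$iv)$ Take $\r=\r_*$. Wu and Verd\'u \cite{WV} proved that the $M$-point Gauss--Hermite quadrature measure, used as a scalar input, has mutual information at least
$$
\Ca(h)-4(1+h)\Big(\frac h{1+h}\Big)^{2M}\,.
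$$
In each layer take a vector whose entries are the quadrature nodes, in the right asymptotic proportions, and rescale it to the sphere. Let $\mu_a$ be uniform on its permutations. This prior is homogeneous and lies within $\Wa$-distance $o(\sqrt N)$ of the product measure. By {\bf F3)} its curve is the scalar mutual information.

Thus $I_a\ge\min(\Ca,\r)-\eta$, with $\eta:=4(1+h_\r)r_\r^{2M}$. By the proof of $iii)$ we get $\Delta\le\eta$, and part $i)$ of Theorem \ref{th:main} concludes.
\end{proof}

\end{document}
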